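# SEPARATING BATCH EFFECTS FROM BIOLOGY WITH PAIRED ASSAYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Donors in a single-cell study differ both in which cells they have and in how those cells were measured. When every donor is a separate batch, the two causes are completely confounded, and an unpaired assay cannot tell them apart. We show that two assays of the same cell can. We let each donor have its own cell-state composition and its own unknown, nonlinear, information-preserving batch effect, and we use no labels, controls or covariates. We prove that paired data determine the alignment of donors exactly up to the symmetries of one normed space, and that almost every Poisson, negative binomial or Bernoulli mixture has no such symmetry. Two donors then determine the cell states and both compositions. For continuous states on an algebraic set, we identify the state up to one affine map shared by all donors, even when each donor has its own unknown Gaussian noise. Finally, we give a donor penalty that is blind to composition and prove that, together with within-donor contrastive learning, it recovers the alignment stably.

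## 1 INTRODUCTION

A population study asks whether patients and controls have different cells. The measurements of two donors also differ for technical reasons, so the study must first decide which differences to remove (Leek et al., 2010). Anonymous (2027) examine this decision for paired RNA and ATAC profiles. They observe that within-donor contrastive learning leaves a separate rotation free in each donor. Their method, MINUET, fixes the rotations by predicting a common PCA target. Their theorem identifies the representation relative to that target, so it does not say whether the target places the same cell state at the same point in two donors. They also argue that unrecorded biology cannot be told from technical variation, and they name the definition of biology as the remaining difficulty. This paper asks whether the pairing itself can separate the two.

We take biology to be a change in the distribution of a state that both assays measure, and a batch effect to be a change in how one assay reports that state. Within a donor, select cells by their ATAC profiles and record the distribution of their RNA profiles. Every selection gives a mixture of the same state-specific distributions. The mixing weights depend on the donor's composition, but the linear span of the mixtures does not. A batch effect moves this span, but if it loses no information it preserves the total variation norm on it. Every donor therefore reveals a copy of one normed space, and aligning donors amounts to matching these copies.

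We prove that the symmetries of this space are the only obstruction to alignment (Theorem 3.1), and we determine them. They are absent for almost every count mixture (Theorem 3.2), and then two donors identify the states and their proportions (Theorem 3.3). For Gaussian noise around an algebraic set of states, every symmetry comes from a rigid motion, which identifies continuous states even when donors have different noise levels (Theorem 3.4). The norm can be matched by a simple penalty, whose value bounds the error of transfer to a new donor (Theorem 4.1). None of these results requires two donors to share a batch, a covariate or a distribution of states.

## 2 RELATED WORK

**Confounded batches.** Existing approaches separate batch from biology by restricting the batch effect to a parametric form (Zhang et al., 2013; Song et al., 2020), by using control samples (Zhang et al., 2025), or by conditioning on annotations (McCarter, 2026; Anonymous, 2027). Nonlinear maps between domains are identified when several labeled distributions are matched across them (Shrestha & Fu, 2024; Botvinick-Greenhouse & Yang, 2026). Without labels, Gulrajani & Hashimoto (2022) and Syrota et al. (2026) identify an alignment from the asymmetry of a distribution shared by both domains, for orthogonal maps and for isometries of a given metric, respectively. We follow their principle that asymmetry identifies. In our setting, however, donors share neither a distribution nor a known metric.

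**Learning from two views.** Two conditionally independent views of one population do not in general identify a mixture (Hall & Zhou, 2003). They do identify it from several populations that are measured in the same way (Hui & Walter, 1980; Allman et al., 2009). Theorem 3.3 removes that requirement and then uses the classical diagonalization. Contrastive learning is known to recover posterior information up to a linear map (Tosh et al., 2021), and we use the loss of HaoChen et al. (2021). Peterfreund et al. (2020) fix coordinates up to a rigid motion from repeated measurements with small noise.

**Comparison of experiments.** Our notion of a lossless batch effect is that of Blackwell (1953). That total variation norms determine an experiment is classical (Torgersen, 1991), and is the $L^1$ case of the equimeasurability theorem of Plotkin and Rudin (Rudin, 1976; Hardin, 1981). Our penalty compares zonoids (Molchanov et al., 2014). Koldobsky (1993) applies equimeasurability to solution spaces of second-order differential equations, and Parthasarathy (2011) characterizes maps that send Gaussians to Gaussians. Lemma A.3 treats elliptic equations of any order and does not assume that the images are Gaussian. That a generic subspace can undo an unknown permutation is the idea behind unlabeled sensing (Unnikrishnan et al., 2018).

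## 3 FROM SAME-CELL PAIRS TO SHARED CELL STATES

All spaces are standard Borel, and there are finitely many donors, at least two. An *atlas* is a dominated Markov kernel $s\mapsto K_s$ that gives the RNA distribution of state $s$ before any batch effect. A cell of donor $d$ is generated by

$$S\sim w_d,\qquad X^{\mathrm R}\mid S\sim B_dK_S,\qquad X^{\mathrm A}\mid S\sim L_{d,S},\qquad X^{\mathrm R}\perp X^{\mathrm A}\mid S. \tag{1}$$

Here $w_d$ is the donor's composition and the Markov kernel $B_d$ is its batch effect. The ATAC distributions $L_{d,s}$ may be unrelated across donors. We observe only the law $P_d$ of $(X^{\mathrm R},X^{\mathrm A})$, with marginals $P_d^{\mathrm R}$ and $P_d^{\mathrm A}$. We write $K\mu=\int K_s\,\mu(ds)$.

The batch effect is *lossless* if some Markov kernel takes $B_dK_s$ back to $K_s$ for every $s$. Examples are shifts, rotations, every other injective measurable map, and such maps applied after appending independent noise. Section A contains all proofs.

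**Without pairing, a batch effect can imitate any composition.** Losslessness alone restricts nothing about a single continuous assay.

**Proposition 3.1** (Unpaired assays). *If every $K_s$ is atomless, then for any compositions $w,w'$ there is a Borel bijection that carries $Kw'$ to $Kw$.*

The same holds for ATAC, so any information about composition must come from the dependence between the assays.

**Pairing reveals a space that composition cannot move.** Let $\|v\|$ be the total variation norm of a signed measure, that is, the $L^1$ norm of its density. Define

$$V=\overline{\operatorname{span}}\{K_s\},\qquad V_d=\overline{\operatorname{span}}\{P_d(\,\cdot\times E): E\text{ an ATAC event}\}. \tag{2}$$

The space $V_d$ is observed. We call ATAC *relevant* if $V_d=B_dV$, and a model *admissible* if every batch effect is lossless and ATAC is relevant in every donor. Relevance is a completeness condition, as for an instrumental variable. With finitely many states, it holds if each state is present and the $L_{d,s}$ are linearly independent. Section A.1 gives the continuous version.

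For example, take two states with $K_1=(.6,.3,.1)$ and $K_2=(.1,.2,.7)$. Whatever the composition, the conditional RNA distributions span the plane $19v_1-41v_2+9v_3=0$. If a batch relabels the three outcomes, it permutes these coefficients, and the relabeling can be read off.

**The symmetries of this space are the only ambiguity.** An *equivalence* is a linear bijection between spaces of signed measures that preserves the norm and the total mass. Let $G$ be the group of equivalences of $V$ with itself. The atlas is *rigid* if $G$ is trivial. A lossless $B_d$ is an equivalence from $V$ to $B_dV$, so an admissible model has an *alignment*

$$U_d=B_dB_1^{-1}:V_1\to V_d .$$

It sends the RNA distribution of any population of cells in batch 1 to the distribution of that population in batch $d$.

**Theorem 3.1** (Identified set). *Fix an admissible model. The alignments of all admissible models with the same laws $(P_d)$ are exactly the families*

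$$\big(B_d\,g_d\,B_1^{-1}\big)_{d\ge2},\qquad g_d\in G. \tag{3}$$

*In particular, the alignment is identified if and only if the atlas is rigid.*

The competing models may have any state space and any atlas. For a rigid atlas, the data determine $U_d^{-1}P_d^{\mathrm R}=B_1Kw_d$, the distribution that donor $d$ would have shown in batch 1. This correction can be applied one cell at a time, because every equivalence is realized by a Markov kernel (Lemma A.1).

**Typical atlases are rigid.** Rigidity requires neither marker genes nor separated clusters.

**Theorem 3.2** (Generic rigidity). *Let $r\ge2$.*

*(a) Let $k_\xi$ be strictly positive distributions on a countable set, indexed by a connected open set of parameters. Suppose that the functions $\xi\mapsto k_\xi(x)$ are real analytic and pairwise non-proportional, and that the $k_\xi$ span more than $r$ dimensions. Then for almost every $(\xi_1,\dots,\xi_r)$, the atlas $(k_{\xi_1},\dots,k_{\xi_r})$ is linearly independent and rigid.*

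*(b) Among all $r$-tuples of probability densities on $\mathbb R^p$, the linearly independent rigid ones are open and dense in $L^1$.*

Part (a) covers Poisson and negative binomial counts with any number of genes, and Bernoulli accessibility at $p$ peaks when $2^p>r$. The dimension condition is sharp. If the family spans only $r$ dimensions because there are $r$ outcomes, every permutation of the outcomes is a symmetry.

**Two donors determine the states and their proportions.** A *finite model* has $r$ states, all present in every donor. Its ATAC distributions have the form $L_{d,s}=B_d^{\mathrm A}L_s$, the batch effects of both assays are lossless, and each of the atlases $K$ and $L$ is linearly independent.

**Theorem 3.3** (Composition under complete confounding). *Consider a finite model.*

*(a) Suppose that both atlases are rigid and that no two of the vectors $(w_d(s))_d$ are proportional. Then every finite model with the same laws $(P_d)$ has the same $r$ and, after one relabeling of states common to all donors, the same law of $(S,X^{\mathrm R},X^{\mathrm A})$ in every donor.*

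*(b) For any given atlases, rigid or not, at most $2^{r-1}r!$ compositions are compatible with one law $P_d$. For some atlases, $r!$ are.*

The condition on compositions in (a) holds for almost every pair of donors. One patient and one control, processed in different batches, are thus enough at the population level. Part (b) needs no genericity: once the atlases are known, batch effects can never hide a continuous change of composition.

**Continuous states are identified even when noise differs across donors.** Call $\Sigma\subset\mathbb R^p$ *elliptic* if it affinely spans $\mathbb R^p$ and is the real zero set of a polynomial whose top-degree part vanishes only at the origin. Finite sets and ellipsoids of any dimension have such equations, and so do their finite unions and products. Thus $\Sigma$ can combine cell types with cycles and tori. In a *Gaussian model*, the state lies in an elliptic set $\Sigma$, and

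$$X^{\mathrm R}\text{ is the output of }B_d\text{ on }S+N,\qquad N\sim\mathcal N(0,\Gamma_d),\quad \Gamma_d\succ0. \tag{4}$$

In each donor, $B_d$ is lossless and ATAC is relevant for the atlas $\mathcal N(s,\Gamma_d)$. All of $p$, $\Sigma$, $\Gamma_d$, $B_d$, $w_d$ and $L_d$ are unknown. Because $\Gamma_d$ is arbitrary, one batch may be far less informative than another.

**Theorem 3.4** (Continuous states). *If two Gaussian models have the same laws $(P_d)$, then $p=p'$, and each donor has an affine bijection $T_d$ with $T_d\Sigma=\Sigma'$ such that*

$$(T_dS,\,X^{\mathrm R},X^{\mathrm A})\quad\text{and}\quad(S',X^{\mathrm R},X^{\mathrm A})\quad\text{have the same law.}$$

*If $\Sigma$ has no affine symmetry other than the identity, then $T_d$ is the same for all donors. Conversely, any affine symmetry of $\Sigma$ can be applied to the states of one donor without changing the data.*

An ellipse together with two generic points is already asymmetric. For such a set, the true state, its distribution in every donor, and its posterior for every cell are identified in one coordinate system.

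## 4 A DONOR PENALTY THAT IS BLIND TO COMPOSITION

We now turn Theorem 3.1 into an objective. Suppose that $\dim V=k<\infty$, as with $k$ states or with continuous mixtures of $k$ programs, and that ATAC is relevant. Batch effects may lose some information. We assume only that $\|B_dv\|\ge(1-\tau)\|v\|$ on $V$, with $\tau=0$ in the lossless case.

The representation we seek consists of the likelihood ratios

$$\ell_d[v]=\frac{d(B_dv)}{dP_d^{\mathrm R}},\qquad v\in V .$$

With finitely many states, $\ell_d[K_s]$ is the posterior probability of $s$ divided by $w_d(s)$.

### 4.1 Within-donor contrastive learning

Donor $d$ has square-integrable encoders $f_d$ for RNA and $f_d^{\mathrm A}$ for ATAC, with values in $\mathbb R^k$. They may be shared across donors. With $\tilde X^{\mathrm A}$ drawn independently from the same donor, the loss is

$$\mathcal L_d=-2\,\mathbb E_d\langle f_d(X^{\mathrm R}),f_d^{\mathrm A}(X^{\mathrm A})\rangle+\mathbb E_d\langle f_d(X^{\mathrm R}),f_d^{\mathrm A}(\tilde X^{\mathrm A})\rangle^2. \tag{5}$$

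Let $\varepsilon^2$ be the largest excess of $\mathcal L_d$ over its minimum. Let $\kappa$ be the least constant such that every $\ell_d[v]$ equals $\mathbb E_d[\psi(X^{\mathrm A})\mid X^{\mathrm R}]$ for some $\psi$ with $\|\psi\|_{L^2}\le\kappa\|v\|$. It is finite by relevance.

### 4.2 Matching positive parts

Let $h_d(\theta)=\mathbb E_d\langle\theta,f_d(X^{\mathrm R})\rangle_+$ be the mean output of a ReLU unit without a bias. The penalty $\beta$ is the least constant such that

$$|h_d(\theta)-h_1(\theta)|\le\beta\;\mathbb E_1|\langle\theta,f_1(X^{\mathrm R})\rangle|\qquad\text{for all }d\text{ and }\theta. \tag{6}$$

Omitting the bias is essential. Units with biases would force all donors to have the same distribution, which erases composition. A unit without a bias is positively homogeneous, so the donor's density cancels: for lossless $B_d$,

$$\mathbb E_d\,\ell_d[v]_+=h(v),\qquad h(v):=\text{mass of the positive part of }v,$$

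whatever the composition. The likelihood ratios therefore attain $\varepsilon=\beta=0$, although their covariance generally differs across donors.

Stability depends on how far $V$ is from having further symmetries. For linear $T:V\to V$, set

$$\delta(T)=\sup_{\|v\|=1}|h(Tv)-h(v)|,\qquad \lambda=\inf_{T\notin G,\ \|T\|\le2}\frac{\delta(T)}{\operatorname{dist}(T,G)} ,$$

with distances in operator norm. The gap $\lambda$ plays the role that the spectral gap of the donor graph plays for MINUET, but it depends on the atlas alone.

**Theorem 4.1** (Stable recovery). *For every finite-dimensional $V$, $0<\lambda\le1$. If $\kappa\varepsilon+\tau+\beta\le1/10$, there are a linear map $A:V\to\mathbb R^k$, determined by donor 1, and elements $g_d\in G$ such that, for all $d$ and all $\|v\|=1$,*

$$\mathbb E_d\big|\langle Av,f_d\rangle-\ell_d[g_dv]\big|\;\le\;\frac{5\,(\kappa\varepsilon+\tau+\beta)}{\lambda}. \tag{7}$$

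The factor $1/\lambda$ on $\beta$ is necessary up to a constant (Section A.6).

**Corollary 4.1** (Query donors). *Suppose also that the atlas is rigid, and let $\mu_1,\dots,\mu_m$ be the state distributions of $m$ cell classes. In every donor, the balanced error of the classifier $\arg\max_c\langle AK\mu_c,f_d(x)\rangle$ exceeds that of the best RNA classifier for that donor by at most the right side of (7).*

A query donor needs only its unlabeled pairs to fit its encoders under (5) and (6). The classifier is not refitted.

## 5 DISCUSSION

Confounding between batch and biology is not a property of the study design alone. When biology acts through a shared state, a second assay can replace the labels, controls and covariates that would otherwise be needed to separate the two.

The model sets the limits of this conclusion. A cell-level technical factor that affects both assays is part of $S$, and a biological effect that invertibly transforms one assay is part of $B_d$. Relevance can fail when a donor lacks a state. Rigidity also requires the states to span less than everything: Gaussian noise around an open set of states spans all of $L^1$, and Theorem 3.1 then shows that the alignment is not identified nonparametrically. We do not know whether Theorem 3.4 extends to all compact state sets.

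The results concern population laws and losses. We do not analyze optimization or report experiments, and $\lambda$ can be small, for example when clusters barely overlap and are nearly interchangeable. Estimating $\lambda$ for real tissues would show how much data the separation requires.

## REFERENCES

E. Allman, C. Matias, and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.

Anonymous. Learning multiome representations across individuals. Submitted to *ICLR*, 2027.

D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 1953.

J. Botvinick-Greenhouse and Y. Yang. On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671, 2026.

G. Folland. *Introduction to Partial Differential Equations*. Princeton, 2nd edition, 1995.

S. Friedland. Inverse eigenvalue problems. *Linear Algebra and its Applications*, 1977.

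I. Gulrajani and T. Hashimoto. Identifiability conditions for domain adaptation. *ICML*, 2022.

P. Hall and X.-H. Zhou. Nonparametric estimation of component distributions in a multivariate mixture. *Annals of Statistics*, 2003.

J. HaoChen, C. Wei, A. Gaidon, and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.

C. Hardin. Isometries on subspaces of $L^p$. *Indiana University Mathematics Journal*, 1981.

S. Hui and S. Walter. Estimating the error rates of diagnostic tests. *Biometrics*, 1980.

A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

A. Koldobsky. Isometries of $L_p$-spaces of solutions of homogeneous partial differential equations. arXiv:math/9312205, 1993.

J. Leek et al. Tackling the widespread and critical impact of batch effects in high-throughput data. *Nature Reviews Genetics*, 2010.

C. McCarter. Confounder-aware feature correction for single-cell batch integration. arXiv:2608.28849, 2026.

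I. Molchanov, M. Schmutz, and K. Stucki. Invariance properties of random vectors and stochastic processes based on the zonoid concept. *Bernoulli*, 2014.

K. R. Parthasarathy. Two remarks on normality preserving Borel automorphisms of $\mathbb R^n$. arXiv:1111.4804, 2011.

E. Peterfreund et al. Local conformal autoencoder for standardized data coordinates. *PNAS*, 2020.

W. Rudin. $L^p$-isometries and equimeasurability. *Indiana University Mathematics Journal*, 1976.

S. Shrestha and X. Fu. Towards identifiable unsupervised domain translation: a diversified distribution matching approach. *ICLR*, 2024.

F. Song, G. M. A. Chan, and Y. Wei. Flexible experimental designs for valid single-cell RNA-sequencing experiments allowing batch effects correction. *Nature Communications*, 2020.

S. Syrota, A. Lopez I Serrano, J. Franck, and S. Hauberg. Identifiable alignment of unpaired representations. arXiv:2611.11460, 2026.

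E. Torgersen. *Comparison of Statistical Experiments*. Cambridge, 1991.

C. Tosh, A. Krishnamurthy, and D. Hsu. Contrastive estimation reveals topic posterior information to linear models. *JMLR*, 2021.

J. Unnikrishnan, S. Haghighatshoar, and M. Vetterli. Unlabeled sensing with random linear measurements. *IEEE Transactions on Information Theory*, 2018.

K. Zhang, B. Schölkopf, K. Muandet, and Z. Wang. Domain adaptation under target and conditional shift. *ICML*, 2013.

Z. Zhang et al. Recovery of biological signals lost in single-cell batch integration with CellANOVA. *Nature Biotechnology*, 2025.

## A PROOFS

The proofs follow the order of the statements. A Markov kernel preserves mass and does not increase the norm. A lossless $B_d$ has a Markov left inverse on $V$, so it is an equivalence onto the closed space $B_dV$. The norm of $v$ is $h(v)+h(-v)$ and its mass is $h(v)-h(-v)$, so a linear bijection is an equivalence exactly when it preserves $h$. Equivalences preserve probability measures, which are the measures of norm one and mass one.

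### A.1 Unpaired assays and relevance

*Proof of Proposition 3.1.* Both mixtures are atomless. Every atomless probability measure on a standard Borel space is Borel isomorphic to Lebesgue measure on $[0,1]$ (Kechris, 1995, Thm. 17.41). Compose one isomorphism with the inverse of the other. □

**A sufficient condition for relevance.** Let $B_d$ be lossless. Suppose that $s\mapsto K_s$ is norm-continuous on a separable metric space, that $w_d$ has full support, and that $\mu\mapsto\int L_{d,s}\,\mu(ds)$ is injective on finite signed measures. The last condition holds for Gaussian location or Poisson measurements with an injective mean.

Put $\mu_E(ds)=L_{d,s}(E)\,w_d(ds)$, so that $P_d(\cdot\times E)=B_dK\mu_E$. A bounded function $\varphi$ that annihilates every $K_s$ annihilates every $K\mu$, so $K\mu\in V$ by the Hahn–Banach theorem. Conversely, suppose that $\varphi$ annihilates every $K\mu_E$. Injectivity gives $K_s(\varphi)\,w_d(ds)=0$, and continuity gives $K_s(\varphi)=0$ for all $s$. Hence the $K\mu_E$ span a dense subspace of $V$, and $V_d=B_dV$.

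### A.2 The identified set

The next lemma is classical (Section 2). We include its short proof.

**Lemma A.1** (Equimeasurability). *Let $g$ be an equivalence defined on the closed span $V$ of an atlas.*

*(i) Let $\nu\in V$ be a probability measure, and let $v_1,v_2,\ldots\in V$ satisfy $v_j\ll\nu$ and $gv_j\ll g\nu$. Then $F=(dv_j/d\nu)_j$ under $\nu$ has the same law as $F'=(d\,gv_j/d\,g\nu)_j$ under $g\nu$.*

*(ii) Some Markov kernel $M$ satisfies $Mv=gv$ for all $v\in V$.*

*Proof.* For finitely supported $a$ and real $t$,

$$\mathbb E_\nu|a\cdot F-t|=\Big\|\sum_ja_jv_j-t\nu\Big\|=\mathbb E_{g\nu}|a\cdot F'-t| .$$

The second distributional derivative in $t$ is twice the law of $a\cdot F$. The Cramér–Wold theorem then gives (i).

For (ii), take a sequence $v_j=K_{s_j}$ that is dense in the atlas, and put $\nu=\sum_j2^{-j}v_j$. The $gv_j$ are probability measures, so (i) applies. Let $M(x,\cdot)$ be the regular conditional law under $g\nu$ given $F'=F(x)$. For an event $E$,

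$$Mv_j(E)=\mathbb E_\nu\big[F_j\,M(\cdot,E)\big]=\mathbb E_{g\nu}\big[F_j'\,g\nu(E\mid F')\big]=gv_j(E).$$

Linearity and continuity extend this to $V$. □

*Proof of Theorem 3.1.* A second admissible model has the same spaces $V_d$, so its alignment $U_d'$ is an equivalence from $V_1$ to $V_d$. Then $g_d=B_d^{-1}U_d'B_1$ belongs to $G$.

Conversely, let $g_d\in G$ with $g_1=I$, and realize $g_d$ and $g_d^{-1}$ by Markov kernels $M_d$ and $M_d^-$. Define a model whose states are pairs $(s,e)$ of a state and a donor:

$$K'_{(s,e)}=M_e^-K_s,\qquad w_d'=w_d\otimes\delta_d,\qquad B_d'=B_dM_d,\qquad L'_{d,(s,e)}=L_{d,s}.$$

Since $B_d'K'_{(s,d)}=B_dK_s$, it has the same laws $P_d$. Its atlas spans $V$, and $B_d'V=V_d$, so ATAC is relevant. The left inverse of $B_d$ followed by $M_d^-$ undoes $B_d'$ on $V$, so $B_d'$ is lossless. Its alignment is $B_dg_dB_1^{-1}$. □

### A.3 Generic rigidity

*Proof of Theorem 3.2(a).* Consider all polynomials with integer coefficients in the values $k_{\xi_s}(x)$. They form a countable family of analytic functions of $(\xi_1,\dots,\xi_r)$. Call a tuple *regular* if each of these functions that vanishes at the tuple vanishes identically. Almost every tuple is regular.

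Fix a regular tuple and put $K_s=k_{\xi_s}$. Regularity applied to $r\times r$ minors shows that the $K_s$ are linearly independent. Applied to $2\times2$ minors, it shows that the vectors $a_x=(K_s(x))_s$ are pairwise non-parallel.

*A symmetry permutes outcomes.* Let $g\in G$. The vectors $a_x'=(gK_s(x))_s$ are nonnegative, and they are the images of the $a_x$ under one invertible matrix. They are therefore nonzero and pairwise non-parallel. With $\nu=\frac1r\sum_sK_s$, both $F(x)=a_x/\nu(x)$ and $F'(x)=a'_x/g\nu(x)$ are injective. By Lemma A.1(i), their laws have the same atoms with the same masses. Hence there is a permutation $\pi$ with $F'(x)=F(\pi x)$ and $g\nu(x)=\nu(\pi x)$. That is, $gK_s=K_s\circ\pi$.

*The permutation is trivial.* All minors of size $r+1$ of the matrix with columns $k_{\xi_1},\dots,k_{\xi_r},k_{\xi_1}\circ\pi$ vanish at our tuple. By regularity they vanish at every tuple. Take any $\zeta_0$, and extend $k_{\zeta_0}$ to a linearly independent family $k_{\zeta_0},\dots,k_{\zeta_r}$. For each $j\ge1$,

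$$k_{\zeta_0}\circ\pi\in\operatorname{span}\{k_{\zeta_i}:i\ne j\}.$$

These spans intersect in the line through $k_{\zeta_0}$. Comparing masses gives $k_{\zeta_0}\circ\pi=k_{\zeta_0}$ for every $\zeta_0$. Distinct outcomes have non-proportional probabilities, so $\pi$ is the identity. □

*Proof of Theorem 3.2(b). Density.* Approximate the $r$ densities by positive mixtures of the uniform laws on $N>r$ disjoint cubes. The resulting span is equivalent to the span of the mixing vectors in $\mathbb R^N$. By (a), applied to all positive distributions on $N$ outcomes, an arbitrarily small perturbation of these vectors is linearly independent and rigid.

*Openness.* Let $K$ be linearly independent and rigid. Its gap $\lambda$ is positive by Lemma A.4, whose proof does not use this theorem. Fix $\eta<\lambda/3$. For $K'$ close enough to $K$, the linear map $J:K_s\mapsto K'_s$ satisfies $\|Jv-v\|\le\eta\|v\|$, so it is injective. Every $T$ in the compact group $J^{-1}G'J$ has

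$$\|T\|\le\frac{1+\eta}{1-\eta}\le2,\qquad\delta(T)\le\eta\|T\|+\eta\le3\eta ,$$

and therefore $\|T-I\|\le3\eta/\lambda<1$. The Haar average $\bar T$ of the group is then invertible. Since $T\bar T=\bar T$, we get $T=I$. □

### A.4 Compositions

*Proof of Theorem 3.3(a).* A finite model is admissible with either assay in the role of RNA, and $r=\dim V_1$. By Theorem 3.1, the data determine both alignments $U_d^{\mathrm R}$ and $U_d^{\mathrm A}$. They therefore determine

$$\big((U_d^{\mathrm R})^{-1}\otimes(U_d^{\mathrm A})^{-1}\big)P_d=\sum_sw_d(s)\,B_1K_s\otimes B_1^{\mathrm A}L_s .$$

In fixed bases of the two observed spaces of donor 1, this is a matrix $C_d=\mathbf K\operatorname{diag}(w_d)\mathbf L^\top$ with $\mathbf K$ and $\mathbf L$ invertible. Thus

$$C_dC_1^{-1}=\mathbf K\operatorname{diag}(w_d/w_1)\,\mathbf K^{-1}.$$

The tuples $(w_d(s)/w_1(s))_d$ are distinct, so the common eigenvectors of these matrices are exactly the multiples of the columns of $\mathbf K$. The columns of any competing $\mathbf K'$ are linearly independent common eigenvectors of mass one. Hence $\mathbf K'=\mathbf K$ after one permutation.

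Row $s$ of $\mathbf K^{-1}C_d$ represents the measure $w_d(s)B_1^{\mathrm A}L_s$, whose mass is $w_d(s)$. Applying the alignments gives $B_dK_s$ and $B_d^{\mathrm A}L_s$. □

*Proof of Theorem 3.3(b).* We use a degree argument of the kind Friedland (1977) uses for inverse eigenvalue problems. Identify both spans with $\mathbb R^r$ through their atlases, and write $W=\operatorname{diag}(w)$. If $w$ and $w'$ explain the same law, then undoing the batch effects gives $W'=gW\tilde g^\top$, where $g$ and $\tilde g$ are symmetries of the two atlases.

Both symmetry groups are compact, so they preserve inner products, with positive definite Gram matrices $M$ and $\tilde M$. Then

$$W'\tilde MW'M=gW\tilde g^\top\tilde M\tilde gWg^\top M=g\,(W\tilde MWM)\,g^{-1}.$$

Let $e_j(w)$ be the sum of the principal $j\times j$ minors of $W\tilde MWM$. It is homogeneous of degree $2j$, and $e_j(w')=e_j(w)$ for $j=1,\dots,r$.

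If $z\in\mathbb C^r$ has support $I$ of size $j\ge1$, only one minor contributes to $e_j$, and

$$e_j(z)=\det\tilde M_{II}\,\det M_{II}\prod_{s\in I}z_s^2\ne0 .$$

The system $e_j(z)=e_j(w)$ therefore has no solutions at infinity. By Bézout's theorem it has at most $\prod_j2j=2^rr!$ solutions. They come in pairs $\pm z$, so at most half are positive.

Finally, if $K_s=L_s=\delta_s$, then relabeling the outcomes of both assays produces every permutation of $w$. □

### A.5 Continuous states

Let $\Sigma=\{Q=0\}$ be elliptic, let $K_s=\mathcal N(s,I)$ for $s\in\Sigma$, and let $V_\Sigma$ be their closed span. Write $\gamma$ for the standard Gaussian density.

**Lemma A.2** (Growth). *Every element of $V_\Sigma$ has a density $u\gamma$, where $Q(\partial)u=0$ and $u$ extends to an entire function with $|u(z)|\le Ce^{C|z|^2}$.*

*Proof.* We have $Q(\partial)e^{s\cdot x}=Q(s)e^{s\cdot x}=0$ for $s\in\Sigma$. Convergence in $L^1(\gamma)$ implies convergence of distributions, so $Q(\partial)u=0$.

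By interior estimates for elliptic operators and Sobolev embedding (Folland, 1995, Ch. 6), solutions are smooth and satisfy, for $0<\rho\le1$,

$$|u(x)|\le C_0\int_{|y-x|\le1}|u(y)|\,dy,\qquad|\partial_iu(x)|\le\frac{C_0}{\rho}\sup_{|y-x|\le\rho}|u(y)| .$$

The second bound is the unit-scale estimate for the operators $\rho^{\deg Q}Q(\partial/\rho)$. These share a principal part and have bounded coefficients, so $C_0$ depends only on $Q$.

Derivatives of $u$ solve the same equation. For $|\alpha|=n\ge1$, apply the second bound $n$ times with $\rho=n^{-1/2}$, and then apply the first:

$$|\partial^\alpha u(x)|\le(C_0\sqrt n)^n\,C_0(2\pi)^{p/2}\,e^{(|x|+\sqrt n+1)^2/2}\,\|u\|_{L^1(\gamma)}.$$

On each compact set this is at most $C_1^{n+1}\sqrt{n!}$. The Taylor series at the origin therefore converges to $u$. On $\mathbb C^p$ it is bounded by a multiple of $\sum_n(C_2|z|)^n/\sqrt{n!}$, which is at most $\sqrt2\,e^{C_2^2|z|^2}$ by Cauchy–Schwarz. □

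**Lemma A.3** (Equivalences are rigid motions). *Let $\Sigma\subset\mathbb R^p$ and $\Sigma'=\{Q'=0\}\subset\mathbb R^{p'}$ be elliptic, and let $g:V_\Sigma\to V_{\Sigma'}$ be an equivalence. Then $p=p'$, and there is a Euclidean isometry $T$ with $T\Sigma=\Sigma'$ and $gK_s=K_{Ts}$ for all $s\in\Sigma$.*

*Proof. A map of profiles.* Translate $\Sigma$ so that it contains $s_0=0$, and choose a basis $s_1,\dots,s_p\in\Sigma$. Write $gK_{s_j}=u_j\gamma$. Each $u_j$ is entire, nonnegative on $\mathbb R^{p'}$ and not identically zero. Hence $\Omega=\{u_0,\dots,u_p>0\}$ is open and has full measure. Define an analytic map $\phi:\Omega\to\mathbb R^p$ by

$$s_j\cdot\phi=\log(u_j/u_0)+|s_j|^2/2,\qquad j=1,\dots,p. \tag{8}$$

Recall that $(dK_s/dK_0)(y)=e^{s\cdot y-|s|^2/2}$. Apply Lemma A.1(i) with $\nu=K_0$ to $K_{s_1},\dots,K_{s_p}$ and any $v\in V_\Sigma$. It shows that $(\phi,\,d\,gv/d\,gK_0)$ under $gK_0$ has the law of $(y,\,(dv/dK_0)(y))$ under $K_0$. Thus $\phi$ carries $gK_0$ to $K_0$, and

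$$gv=\Big(\frac{dv}{dK_0}\circ\phi\Big)\,u_0\gamma. \tag{9}$$

A smooth image of a lower-dimensional space is null, so $p'\ge p$. The same argument for $g^{-1}$ gives $p=p'$.

Now use (9) with $gv=K_t$ for $p+1$ affinely independent points $t\in\Sigma'$. Ratios of these identities express $x$ as a function of $\phi(x)$ outside a null set. So $\phi$ is injective on a set of full measure, and the area formula gives

$$\gamma(\phi)\,|\det D\phi|=u_0\gamma \tag{10}$$

almost everywhere. By continuity this holds on all of $\Omega$, and $D\phi$ is invertible there.

*The map is polynomial.* Fix a ball in $\Omega$ with center $x_0$. On it, (10) reads

$$e^{(\phi\cdot\phi-x\cdot x)/2}=R,\qquad R=\pm\frac{\det D\phi}{u_0},$$

with a fixed sign. Taking logarithmic derivatives gives

$$\phi=(D\phi^\top)^{-1}\big(x+\nabla R/R\big). \tag{11}$$

By (8), the entries of $D\phi$ are linear combinations of the functions $\partial_iu_j/u_j$. Each entry on the right of (11) is therefore a quotient of entire functions whose denominator is nonzero at $x_0$. Along any line $x_0+\zeta e$ with $e\in\mathbb R^p$, the map $\phi$ thus extends meromorphically to $\zeta\in\mathbb C$. Differentiating (8) along the line gives

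$$(s_j\cdot\phi)'=\frac{(u_j/u_0)'}{u_j/u_0}.$$

Every pole of the right side is simple, whereas the derivative of a meromorphic function has no simple pole. Both sides are therefore entire, and $u_j/u_0$ has neither zeros nor poles on the line.

By Lemma A.2, this quotient is an entire quotient of functions of order at most two, so it has order at most two. Hadamard's factorization theorem shows that $s_j\cdot\phi$ is a polynomial in $\zeta$ of degree at most two. This holds for every $e$, so near $x_0$ the map $\phi$ equals a real polynomial map $\Phi$ of degree at most two. By analytic continuation, on $\mathbb C^p$,

$$u_j=u_0\,e^{s_j\cdot\Phi-|s_j|^2/2},\qquad u_0=\pm\det D\Phi\;e^{(z\cdot z-\Phi\cdot\Phi)/2}. \tag{12}$$

The first identity gives $\phi=\Phi$ on $\Omega$.

*The map is an isometry.* Suppose that the quadratic part of $\Phi$ is nonzero at some real $e$. Then $\Phi\cdot\Phi$ has degree four along $x_0+\zeta e$, so $u_0$ has order four there by (12). This contradicts Lemma A.2. Hence $\Phi(x)=Jx+b$.

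It follows that $u_0=e^q$, where $q$ is a polynomial of degree at most two with Hessian $I-J^\top J$. Let $Q'_m$ be the top-degree part of $Q'$. The polynomial $e^{-q}Q'(\partial)e^q$ vanishes by Lemma A.2, and its part of degree $m$ is $Q'_m\big((I-J^\top J)x\big)$. Ellipticity forces $J^\top J=I$.

By (9) and (10), $gK_s$ has density $\gamma(\Phi(x)-s)$. Thus $gK_s=K_{Ts}$ with $T=\Phi^{-1}$. This measure lies in $V_{\Sigma'}$, so Lemma A.2 gives $Q'(Ts)=0$. Hence $T\Sigma\subset\Sigma'$, and the same argument for $g^{-1}$ gives equality. □

*Proof of Theorem 3.4.* Fix a donor. In each model, multiply the state by the inverse square root of that model's noise covariance, and absorb this change of coordinates into the batch effect. The state sets remain elliptic, and both noises become standard.

Both batch effects are equivalences onto the observed space $V_d$. Lemma A.3, applied to $(B_d')^{-1}B_d$, gives an isometry $T$ between the state sets with $B_dK_s=B_d'K_{Ts}$.

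For an ATAC event $E$, let $\mu_E=\Pr(S\in\cdot\,,X^{\mathrm A}\in E)$, and define $\mu'_E$ likewise. Then

$$B_d'K(T_\#\mu_E)=B_dK\mu_E=P_d(\cdot\times E)=B_d'K\mu_E'.$$

The map $B_d'$ is injective on its span, and Gaussian convolution is injective, so $\mu_E'=T_\#\mu_E$. Thus $(TS,X^{\mathrm A})$ and $(S',X^{\mathrm A})$ have the same law. Conditional independence and $B_dK_s=B_d'K_{Ts}$ extend this to the triples. Undoing the two changes of coordinates gives $T_d$.

The map $T_1^{-1}T_d$ is an affine symmetry of $\Sigma$, which proves the second claim. For the converse, let $a$ be an affine symmetry of $\Sigma$. Replace $S+N$ by $a(S+N)$, which is the state $aS$ plus Gaussian noise, and compose $B_d$ and $L_d$ with $a^{-1}$. □

### A.6 Stable recovery

**Lemma A.4** (Positive gap). *If $V$ is finite-dimensional, then $0<\lambda\le1$.*

*Proof.* The function $h$ is 1-Lipschitz and $G$-invariant, so $\delta(T)\le\operatorname{dist}(T,G)$.

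Suppose that $\delta(T_n)/t_n\to0$, where $t_n=\operatorname{dist}(T_n,G)>0$ and $\|T_n\|\le2$. Every limit point of $T_n$ preserves $h$ and so lies in $G$. Hence $t_n\to0$. Left multiplication by an element of $G$ changes neither $\delta$ nor the distance. We may therefore assume that $T_n=I+t_nH_n$ with $\|H_n\|=1$ and $H_n\to H$.

At every point $v$ where $h$ is differentiable,

$$Dh(v)[Hv]=\lim_n\frac{h(T_nv)-h(v)}{t_n}=0 .$$

By the theorems of Rademacher and Fubini, for almost every $v$ the locally Lipschitz function $t\mapsto h(e^{tH}v)$ has derivative zero almost everywhere. It is therefore constant, and by continuity this holds for every $v$. Thus $e^{tH}\in G$. But then $t_n\le\|T_n-e^{t_nH}\|=o(t_n)$, a contradiction. □

*Proof of Theorem 4.1. The contrastive loss.* Expand $K_s=\sum_jc_j(s)v_j$ in a basis of $V$. The coefficients are bounded, and

$$P_d=\sum_{j=1}^kB_dv_j\otimes\int c_j(s)\,L_{d,s}\,w_d(ds).$$

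The second factors have bounded densities with respect to $P_d^{\mathrm A}$. By relevance, each $B_dv$ is a finite combination of measures $P_d(\cdot\times E)$. So $\ell_d[v]=\mathbb E_d[\psi\mid X^{\mathrm R}]$ for a simple function $\psi$. In particular, $\ell_d[v]$ is bounded and $\kappa<\infty$.

The density ratio $\rho_d=dP_d/d(P_d^{\mathrm R}\otimes P_d^{\mathrm A})$ is thus bounded and has rank at most $k$. In $L^2(P_d^{\mathrm R}\otimes P_d^{\mathrm A})$,

$$\mathcal L_d=\|\langle f_d,f_d^{\mathrm A}\rangle-\rho_d\|^2-\|\rho_d\|^2,$$

so $\|\langle f_d,f_d^{\mathrm A}\rangle-\rho_d\|\le\varepsilon$.

*One readout per donor.* Let $\psi_d[v]$ be the function of least $L^2$ norm that represents $\ell_d[v]$. It is linear in $v$. Put $A_dv=\mathbb E_d\big[\psi_d[v]\,f_d^{\mathrm A}\big]$. Then

$$\langle A_dv,f_d(x)\rangle-\ell_d[v](x)=\int\big(\langle f_d(x),f_d^{\mathrm A}(y)\rangle-\rho_d(x,y)\big)\,\psi_d[v](y)\,P_d^{\mathrm A}(dy).$$

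Cauchy–Schwarz gives

$$\mathbb E_d\big|\langle A_dv,f_d\rangle-\ell_d[v]\big|\le\kappa\varepsilon\|v\|. \tag{13}$$

Since $B_d$ preserves mass, $|h(B_dv)-h(v)|\le\tau\|v\|/2$. With $\eta=\kappa\varepsilon+\tau$, it follows that

$$|h_d(A_dv)-h(v)|\le\eta\|v\|. \tag{14}$$

Adding (14) for $v$ and $-v$ shows that $\mathbb E_d|\langle A_dv,f_d\rangle|$ is within $2\eta\|v\|$ of $\|v\|$. Hence $A_d$ is injective, and therefore invertible.

*Comparing donors.* Let $T=A_d^{-1}A_1$. Apply (6) and (14) at $\theta=A_1v=A_dTv$:

$$|h(Tv)-h(v)|\le\eta\|Tv\|+\eta\|v\|+\beta(1+2\eta)\|v\|.$$

Adding this for $v$ and $-v$, and using $\eta+\beta\le1/10$, gives $\|T\|\le1.24/0.8<2$. Hence $\delta(T)\le3\eta+2\beta$, and some $g_d\in G$ satisfies $\|T-g_d\|\le(3\eta+2\beta)/\lambda$.

Take $A=A_1$. By (13) at $Tv$, for $\|v\|=1$,

$$\mathbb E_d\big|\langle Av,f_d\rangle-\ell_d[g_dv]\big|\le\kappa\varepsilon\|Tv\|+\|Tv-g_dv\|\le2\eta+\frac{3\eta+2\beta}{\lambda}\le\frac{5(\eta+\beta)}{\lambda}.\qquad\square$$

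**The gap cannot be removed.** Take two donors with $\tau=0$, identify $V$ with $\mathbb R^k$, and let $T\notin G$ be invertible with $\|T\|\le2$. Define the RNA encoders by $\langle v,f_1\rangle=\ell_1[v]$ and $\langle v,f_2\rangle=\ell_2[Tv]$. Suitable ATAC encoders give $\varepsilon=0$, and $\beta=\delta(T)$.

Suppose that some $A,g_1,g_2$ achieve error at most $e$ in (7). Then $\|A-g_1\|\le e$ and $\|TA-g_2\|\le e$, so $\operatorname{dist}(T,G)\le\|Tg_1-g_2\|\le3e$. Invertible maps are dense, so the supremum over $T$ of the best error divided by $\beta$ is at least $1/(3\lambda)$.

*Proof of Corollary 4.1.* Put $\ell_c=\ell_d[K\mu_c]$ and $\hat\ell_c=\langle AK\mu_c,f_d\rangle$. A rule $c(x)$ has balanced accuracy $\frac1m\mathbb E_d\,\ell_{c(X^{\mathrm R})}(X^{\mathrm R})$. If $\hat c$ maximizes $\hat\ell_c$, then pointwise

$$\max_c\ell_c-\ell_{\hat c}\le\sum_c|\hat\ell_c-\ell_c| .$$

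Take expectations, divide by $m$, and apply (7) with $g_d=I$ and $\|K\mu_c\|=1$. □
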